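# Differentially Private and Fair Learning Without Sample Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that make consequential decisions are expected to treat demographic groups alike and to keep the demographic data in their training set private. Existing guarantees for doing both require every group to be well represented in the data. This fails for small minorities. It also fails for intersections of several attributes, where most groups may not occur in the sample at all. Lowy, Gupta and Razaviyayn (2023) asked what is possible without such *sample diversity*.

In this paper, we answer their question *for every distribution of group sizes*. We give an explicit formula for the smallest fairness violation, measured by exponential Rényi mutual information, that an accurate private learner can guarantee. The upper and lower bounds match up to constant factors. When the group sizes are unknown, one term is added to the formula, and a single algorithm attains it on all populations at once. The resulting violation can be polynomially smaller than the share of people whose group was never observed. We also give a polynomial-time minibatch algorithm for non-convex models, whose convergence bound involves neither the smallest group nor the number of model parameters.

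## 1 Introduction

A lender or a hospital that trains a predictive model faces two demands concerning attributes such as race, religion and disability. The model should not discriminate on these attributes, and it should not reveal them. Jagielski et al. (2019) proposed to meet both demands by enforcing fairness during training under *differential privacy* (DP) for the sensitive attributes. Lowy et al. (2023) made this approach scalable. They penalized the *exponential Rényi mutual information* (ERMI) between predictions and attributes, and proved that a private minibatch method converges.

These guarantees deteriorate as the smallest group shrinks, and they are void if any group is missing from the data. More recent guarantees share this restriction (Table 1). Lowy et al. assume that each group makes up at least a $\rho$-fraction of the sample, and leave the removal of this assumption as an open problem. The problem matters because group sizes are often long-tailed. Twenty binary attributes already define about a million groups.

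**Our Contributions:** We determine the optimal tradeoff between privacy and fairness for accurate learners, as a function of the entire vector $p$ of group proportions.

1. *The optimal rate for every population.* Suppose $p$ is known, for instance from a census. We give a pure DP algorithm that competes with every point on the fairness-accuracy frontier of a model class, with excess violation governed by an explicit rate $\mathcal R^{\rm c}(p)$. For every $p$, no private learner can improve this rate by more than a constant factor (Theorems 3.3 and 3.4).

2. *The optimal rate without a census.* A second version of the algorithm knows nothing about $p$ and attains a rate $\mathcal R^{\rm nc}(p)$. For every $p$, it is as good as any learner that is told the list of group sizes but not which group has which size, provided the model class is not very small. The two rates differ through one quantity: the expected number of groups that appear exactly twice.

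3. *A stochastic algorithm.* For smooth non-convex models, a one-pass minibatch method finds approximate stationary points of the *population* ERMI-regularized risk. Its bound has no dependence on the model dimension, and it tolerates missing groups (Theorem 3.5).

It follows that attribute privacy with $\epsilon=1$ costs only a constant factor in the minimax rate, on every population.

| | Learns a model | Private | Allows unobserved groups | Matching lower bound for every $p$ |
|---|---|---|---|---|
| Jagielski et al. (2019) | yes | yes | no | no |
| Lowy et al. (2023) | yes | yes | no | no |
| Say et al. (2025); Xue and Yu (2026) | yes | yes | no | no |
| Monteiro Paes et al. (2023) | no (auditing) | no | yes | no |
| This work | yes | yes | yes | yes |

*Table 1: Comparison of provable guarantees. Appendix A discusses related work and the sources of our techniques.*

## 2 Problem Setting and Preliminaries

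Records $(x_i,s_i,y_i)$ are independent copies of $(X,S,Y)$, with sensitive attribute $S\in[k]$, $k\ge2$, and label $Y\in[l]$. Write $p_r=\mathbb P(S=r)$ and index the groups so that $p_1\ge\dots\ge p_k>0$. Nothing else is assumed about $p$, and no relation between different groups is assumed.

A model $f$ maps $x$ to a probability vector $f(x)$ over labels. It does not see $s$. Its risk is $\mathcal L(f)=\mathbb E[1-f_Y(X)]$.

**Definition 2.1 (ERMI; Lowy et al., 2022).** With $\mu=\mathbb E f(X)$ and $\mu_r=\mathbb E[f(X)\mid S=r]$, let
$$D_R(f)=\sum_{r=1}^k p_r\sum_{j:\,\mu(j)>0}\frac{(\mu_r(j)-\mu(j))^2}{\mu(j)} .$$

ERMI vanishes exactly under demographic parity. By the Cauchy–Schwarz and Markov inequalities, at most a $D_R(f)/t^2$ fraction of people belong to groups with $\|\mu_r-\mu\|_1\ge t$.

**Definition 2.2 (DP for sensitive attributes).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
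$$\mathbb P(\mathcal A(D)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in O)+\delta$$
for all events $O$ and all data sets $D,D'$ that differ only in one attribute $s_i$. We take $0<\epsilon\le1$ throughout.

Let $\mathcal F$ be a finite class of models. We assume that each $f\in\mathcal F$ predicts each label with overall probability $\mu(j)\ge\kappa$, for a constant $\kappa>0$. This keeps the denominators of ERMI away from zero, and it can be enforced by mixing predictions with a uniform label. The constants $C$ in our upper bounds depend only on $\kappa$ and may change from line to line.

For a fairness level $\gamma\ge0$ that some model in $\mathcal F$ meets, the benchmark is
$$\mathrm{OPT}_\gamma=\min\{\mathcal L(f): f\in\mathcal F,\ D_R(f)\le\gamma\}.$$
Given a failure probability $\beta$, fix $d\ge\max\{1,\ln(|\mathcal F|/\beta)\}$. Our algorithms use $3n$ records. Appendix B covers equalized odds and classes of finite VC dimension.

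## 3 Private Fair Learning via Collisions

We first define the two rates. Put
$$m_r=np_r,\qquad T_K=\sum_{r>K}m_r,\qquad b=\frac d\epsilon,\qquad \Phi=\sum_r m_r^2e^{-m_r}.$$
In a sample of size $\mathrm{Poisson}(n)$, group $r$ has expected size $m_r$, and the expected number of groups seen exactly twice is $\Phi/2$.

**Definition 3.1 (Optimal rates).** For $2\le K\le k$ and $a\ge0$, let
$$\Lambda_K(a)=T_K+d+\sqrt{dK}+\frac{b+a}{m_K}+\min\Big\{b,\frac{b^2}{m_K}\Big\}.$$
The rates with and without a census are
$$\mathcal R^{\rm c}(p)=\frac1n\min\Big\{T_1,\ \min_{K\ge2}\Lambda_K(0)\Big\},\qquad 
\mathcal R^{\rm nc}(p)=\frac1n\min\Big\{T_1,\ \min_{K\ge2}\Lambda_K\big(\sqrt{d\Phi}\big)\Big\}.$$

Here $K$ is the number of groups that are worth monitoring. The others cost $T_K$, sampling error costs $d+\sqrt{dK}$, and the terms in $b$ are the cost of privacy. The best $K$ often has $m_K\ll1$, so that most monitored groups are absent from the data.

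This is possible because ERMI is a covariance between the predictions for two members of the same group. It can therefore be estimated from *collisions*, meaning pairs of records that share an attribute. For probability vectors $q,\nu$ with $\min_j\nu_j\ge\kappa$, define
$$\phi(q,\nu)=\sqrt\kappa\,\big((q_j-\nu_j)/\sqrt{\nu_j}\big)_{j\in[l]} .$$
Given an estimate $\hat\mu_f$ of $\mu$, set $u_i=\phi(f(x_i),\hat\mu_f)$. For an attribute vector $s$ in which group $r$ occurs $N_r$ times, let
$$Z_r=\frac1{N_r}\sum_{i\ne i':\ s_i=s_{i'}=r}\langle u_i,u_{i'}\rangle ,$$
where the sum is over ordered pairs and $Z_r=0$ if $N_r\le1$. We also write
$$g(m)=\mathbb E(\mathrm{Poisson}(m)-1)_+=m-1+e^{-m}.$$

### 3.1 Collision Selection and Its Optimality

Let $C_1$ be a sufficiently large constant. We say that $f$ *passes on* $s$ if it meets the applicable condition below.

- **With a census.** Let $K$ minimize $\Lambda_K(0)$. The condition is
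$$\sum_{r\le K}\frac{m_r}{g(m_r)}Z_r\le\Big(\sqrt{n\kappa\gamma}+C_1\sqrt{\Lambda_K(0)}\Big)^2. \tag{1}$$
- **Without a census.** For each of the three sets $I=\{2\}$, $[2,\infty)$ and $[128b,\infty)$, the condition is
$$\sum_{r:\,N_r\in I}Z_r\le C_1\Big(d+\sqrt{d\cdot\#\{r:N_r\in I\}}\Big). \tag{2}$$

> **Algorithm 1: Collision Selection**
>
> 1. On the first $n$ records, compute the empirical risk of each $f\in\mathcal F$. Let $\hat\mu_f$ be the Euclidean projection of its mean prediction onto the probability vectors with all entries at least $\kappa$.
> 2. Draw $N\sim\mathrm{Poisson}(n)$. The next $\min\{N,2n\}$ records form the test sample. Let $s$ be their attribute vector.
> 3. Let $H(f)\in[0,\infty]$ be the least number of entries of $s$ that must be changed for $f$ to pass.
> 4. Draw independent $\zeta_0\sim\mathrm{Lap}(2/\epsilon)$ and $\zeta_f\sim\mathrm{Lap}(4/\epsilon)$ for $f\in\mathcal F$.
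> 5. In order of increasing empirical risk, **return** the first $f$ with $H(f)+\zeta_f\le32b+\zeta_0$. If there is none, return the first model.

**Theorem 3.2 (Privacy).** *Both versions of Algorithm 1 are $(\epsilon,0)$-DP on all data sets.*

The proof is in Appendix C. Our main results are the following matching bounds.

**Theorem 3.3 (Utility).** *With probability at least $1-\beta$, the output $\hat f$ of Algorithm 1 satisfies*
$$\mathcal L(\hat f)\le\mathrm{OPT}_\gamma+C\sqrt{d/n}$$
*and the corresponding fairness bound in each of the following settings.*

*(a) With a census and any $\gamma\ge0$,*
$$\sqrt{D_R(\hat f)}\le\sqrt\gamma+C\sqrt{\mathcal R^{\rm c}(p)} .$$

*(b) Without a census and with $\gamma\le d/n$,*
$$D_R(\hat f)\le C\,\mathcal R^{\rm nc}(p).$$

Call a learner *$\eta$-fair* on a distribution if, with probability at least $0.95$, it returns a model with risk at most $\mathrm{OPT}_0+0.05$ and ERMI at most $\eta$. The model need not belong to $\mathcal F$.

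**Theorem 3.4 (Lower bounds).** *There are absolute constants $c,n_0>0$ and, for every integer $d\ge1$, a class $\mathcal F_d$ of $2^d$ models with binary labels, such that the following holds. Fix any $p$ and any $n\ge n_0$. Consider an $(\epsilon,\delta)$-DP learner with $\delta\le\epsilon$ that uses at most $n/2$ records, and distributions under which $\mathcal F_d$ satisfies the assumption of Section 2 with $\kappa=1/4$.*

*(a) If the learner is $\eta$-fair on all such distributions with $S\sim p$, then $\eta\ge c\,\mathcal R^{\rm c}(p)$.*

*(b) If it remains so under every permutation of the group names, and $d\ge\ln^2n$, then $\eta\ge c\,\mathcal R^{\rm nc}(p)$.*

*With $\epsilon=1$ in the rates, both bounds also hold for non-private learners.*

The proofs are in Appendices D and E. We make three remarks.

First, $\mathcal R^{\rm c}(p)$ changes by a constant factor when $n$ does. It is therefore the minimax rate at every $p$, over classes of a given size. The quantity $\Phi$ can change faster with $n$, so the bounds without a census match up to constant factors in both the violation and the sample size.

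Second, the upper bounds use pure DP and the lower bounds allow $\delta$ as large as $\epsilon$. Approximate DP does not improve the rates.

Third, step 3 turns privacy into robustness: an unfair model must keep failing after any $O(b)$ attributes are altered. This explains the three tests in (2). The first isolates the evidence about rare groups from the noise of common ones. The second covers groups of moderate size. The third prevents a few fabricated small groups from cancelling a disparity among large ones.

### 3.2 Stochastic Private Fair Learning for Non-Convex Models

Algorithm 1 is not computationally efficient. We now consider differentiable models $f_\theta$, $\theta\in\mathbb R^{d_\theta}$, and the population version of the objective of Lowy et al. (2023):
$$F(\theta)=\mathbb E\,\ell(\theta,X,Y)+\lambda D_R(f_\theta).$$
Let $v_j(x)=(f_{\theta,j}(x),\nabla_\theta f_{\theta,j}(x))\in\mathbb R^{1+d_\theta}$, and let
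$$t_j=(t_j^0,t_j^1)=\mathbb E[\mu_S(j)\,v_j(X)] .$$
Then $D_R(f_\theta)=\sum_jt_j^0/\mu(j)-1$ and $\nabla t_j^0=2t_j^1$. Hence
$$\nabla F=\mathbb E\nabla\ell+\lambda\sum_{j=1}^l\Big(\frac{2t_j^1}{\mu(j)}-\frac{t_j^0\,\nabla\mu(j)}{\mu(j)^2}\Big). \tag{3}$$
Only the vectors $t_j$ involve the attributes. We estimate them from collisions and add noise. We then remove most of the noise by projecting onto a subspace computed from features alone.

Fix a batch size $B\le n$, a cutoff $K\le k$, and $G\ge1$ with $\|v_j(x)\|\le G$ for all $j,x,\theta$. Set
$$w_r=\frac{Bp_r}{g(Bp_r)},\qquad W=1+\frac2{Bp_K},\qquad \sigma=\frac{6GW\sqrt{2l\ln(2/\delta)}}{\epsilon B}.$$

> **Algorithm 2: Collision SGD**
>
> Start at $\theta_0$. Repeat the following $\lfloor n/B\rfloor$ times, each time on $3B$ fresh records.
>
> 1. Estimate $\mathbb E\nabla\ell$, $\mu(j)$ and $\nabla\mu(j)$ by averages over the first $B$ records. Clip the estimates of $\mu(j)$ from below at $\kappa$.
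> 2. Let $\Pi_j$ be the orthogonal projection onto the span of $v_j(x_i)$ over the first $\lfloor1/\sigma\rfloor\le B$ records.
> 3. Draw $N\sim\mathrm{Poisson}(B)$. On $\min\{N,2B\}$ of the remaining records, compute
> $$\hat t_j=\frac1B\sum_{r\le K:\ N_r\ge2}\frac{w_r}{N_r}\sum_{i\ne i':\ s_i=s_{i'}=r}f_{\theta,j}(x_i)\,v_j(x_{i'}).$$
> 4. Set $\tilde t_j=\Pi_j(\hat t_j+\zeta_j)$, with independent $\zeta_j\sim\mathcal N(0,\sigma^2I)$. Substitute the estimates into (3) and take a gradient step.
>
> **Return** a uniformly random point $\hat\theta$ among those at which a gradient was estimated.

**Theorem 3.5.** *Suppose that $\ell\ge0$ and the $f_{\theta,j}$ are Lipschitz in $\theta$ with Lipschitz gradients, uniformly in the data, and that $\mu(j)\ge\kappa$ for all $j,\theta$. Let $\delta\in(0,1)$ and $\tilde\epsilon=\epsilon/\sqrt{\ln(2/\delta)}$. Algorithm 2 is $(\epsilon,\delta)$-DP on all data sets. With a suitable constant step size,*
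$$\mathbb E\|\nabla F(\hat\theta)\|^2=O\bigg(\frac Bn+\frac1{\tilde\epsilon B}+\frac1{\tilde\epsilon B^2p_K}+\Big(\sum_{r>K}p_r\Big)^2\bigg).$$
*The implied constant depends only on $\kappa$, $\lambda$, $F(\theta_0)$ and the Lipschitz constants.*

See Appendices C and F for the proof. For $k$ groups of equal size, optimizing $B$ gives
$$O\Big((\tilde\epsilon n)^{-1/2}+\big(k/(\tilde\epsilon n^2)\big)^{1/3}\Big).$$
Thus order $\sqrt{k/\tilde\epsilon}+1/\tilde\epsilon$ records suffice for any fixed accuracy, whatever the size of the model.

For comparison, Lowy et al. (2023) bound the squared gradient of the *empirical* objective by $O(\sqrt{\max(d_\theta,kl)}/(\tilde\epsilon n))$, treating $\rho$ as a constant. That bound decays faster in $n$, but it grows with $d_\theta$ and requires $n\ge k$. We do not claim that the exponents in Theorem 3.5 are optimal.

## 4 Examples

Table 2 evaluates Definition 3.1 on three populations.

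| Population | $\mathcal R^{\rm c}(p)$ | $\mathcal R^{\rm nc}(p)$ |
|---|---|---|
| Two groups, minority share $\rho$ | $\min\{\rho,\ \frac dn+\frac{d^2}{\rho\epsilon^2n^2}\}$ | the same |
| $k\ge n$ groups of equal size | $\min\{1,\ \frac{\sqrt{dk}}n+\frac{dk}{\epsilon n^2}\}$ | the same |
| $p_r\propto r^{-2}$, with $k\ge n\ge b^2$ | $(d/\epsilon)^{1/3}n^{-2/3}$ | $(d/\epsilon)^{1/3}n^{-2/3}+d^{1/6}n^{-7/12}$ |

*Table 2: Optimal ERMI, up to constant factors.*

**One small minority.** Here $K=2$. If the minority has fewer than about $d/\epsilon$ records, no accurate private learner can guarantee a smaller order of ERMI than one that ignores fairness. This confirms the intuition of Lowy et al. about nearly homogeneous data, and locates the threshold.

**Many small groups.** Here $K=k$. The violation tends to zero exactly when $n/\sqrt{dk/\epsilon}\to\infty$. At such sample sizes, almost everyone can belong to a group that the learner has never seen.

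**A long tail.** Here $T_K\asymp n/K$ for $K\le k/2$, $m_K\asymp n/K^2$ and $\Phi\asymp\sqrt n$. The best cutoff satisfies $K^3\asymp n^2/(b+a)$. Unobserved groups make up an expected share of order $n^{-1/2}$ of the population. For fixed $d$ and $\epsilon$, both rates are polynomially smaller than this. A census improves the exponent from $7/12$ to $2/3$.

## 5 Concluding Remarks

Private fair learning does not require every group to be observed. For every population, we identified the fairness that an accurate private learner can guarantee, both with and without knowledge of the group sizes. We also showed that collisions can drive a minibatch method for models of any dimension.

Several questions remain. We do not know whether the optimal rates can be attained efficiently. We have not optimized the dependence on $\kappa$, and hence on the number of labels. Without a census, our result covers only benchmarks that are nearly exactly fair. Appendix G discusses the practical scope of the guarantees.

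## References

- J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, A. T. Suresh. Competitive classification and closeness testing. *COLT*, 2012.
- J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*, 2018.
- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.
- T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. *JACM*, 2013.
- A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- S. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
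- I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.
- I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*, 2014.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. *COLT*, 2024.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- M. Jagielski, M. Kearns, J. Mao, A. Oprea, A. Roth, S. Sharifi-Malvajerdi, J. Ullman. Differentially private fair learning. *ICML*, 2019.
- M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. *ICML*, 2018.
- J. Lam-Weil, A. Carpentier, B. Sriperumbudur. Local minimax rates for closeness testing of discrete distributions. *Bernoulli*, 2022.
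- G. Last, M. Penrose. *Lectures on the Poisson Process*, 2017.
- A. Lowy, S. Baharlouei, R. Pavan, M. Razaviyayn, A. Beirami. A stochastic optimization framework for fair risk minimization. *TMLR*, 2022.
- A. Lowy, D. Gupta, M. Razaviyayn. Stochastic differentially private and fair learning. *ICLR*, 2023. arXiv:2210.08781.
- L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon, A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- L. Say, C. Denis, R. Pinot. Fairness meets privacy: integrating differential privacy and demographic parity in multi-class classification. arXiv:2511.18876, 2025.
- G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Computing*, 2017.
- G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.
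- M. Yaghini, T. Cebere, M. Menart, A. Bellet, N. Papernot. Private rate-constrained optimization with applications to fair learning. arXiv:2505.22703, 2025.
- Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. *ICLR*, 2021.

# Appendix

## A Additional Discussion of Related Work

**Private Fair Learning:** The bounds of Jagielski et al. (2019) scale inversely with the smallest empirical group-label frequency. Those of Say et al. (2025) involve the smallest group count. Xue and Yu (2026) assume two groups with proportions bounded below. Yaghini et al. (2025) give private stochastic methods for rate constraints. Ghazi et al. (2024) obtain dimension-free bounds under attribute privacy for convex objectives that are averages over records, a form that ERMI does not have.

**Fairness with Many Groups:** Kearns et al. (2018) handle many subgroups when these form a class of bounded complexity. The closest work to ours is that of Monteiro Paes et al. (2023). They *audit* one fixed model, without privacy, from order $\sqrt k$ samples. Their upper bound depends on the group weights, and they match it for uniform weights.

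**Distribution Testing:** Collision statistics, and lower bounds that hide light elements among heavier ones, come from this field (Batu et al., 2013). Our $Z_r$ is a vector-valued relative of the statistics of Acharya et al. (2012) and Chan et al. (2014). Diakonikolas et al. (2021) found the worst-case cost of testing with high confidence. Distribution-specific rates are known for identity testing (Valiant and Valiant, 2017), and have been studied up to logarithmic factors for closeness testing (Diakonikolas and Kane, 2016; Lam-Weil et al., 2022). These results concern a single non-private test.

**Privacy Techniques:** Scoring by Hamming distance is the inverse sensitivity method (Asi and Duchi, 2020; Hopkins et al., 2023). Coupling lower bounds and their Assouad form are due to Acharya et al. (2018, 2021). Zhou et al. (2021) project noisy gradients onto a public subspace. Our analysis of that step uses Maurey's sampling argument and needs no low-rank assumption.

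## B Equalized Odds and Infinite Classes

**Equalized odds.** Define conditional ERMI by averaging, over $Y$, the ERMI given $Y$. Assume $\mathbb P(Y=y)\ge\kappa$ and $\mathbb E[f_j(X)\mid Y=y]\ge\kappa$ for all $j,y$. Treat $(s,y)$ as the group, let $p$ be its distribution, and estimate $\hat\mu_f$ separately for each label. Then (4) below holds for conditional ERMI. The rest of Appendix D does not use the meaning of the groups, so Theorems 3.2 and 3.3 carry over.

**Binary classes of VC dimension $v$.** Following Beimel et al. (2013), take $n$ further feature vectors and keep one model for each labeling of them. Let $d=C(v\ln(2n)+\ln(2/\beta))$. By Sauer's lemma, this value is admissible for the resulting finite class.

With probability $1-\beta$, every $f$ disagrees with its representative $f'$ on mass $O((v\ln(2n)+\ln(2/\beta))/n)$ (Blumer et al., 1989). The quantity $\sqrt{\kappa D_R(f)}$ is the $L_2$ norm of $\mathbb E[\phi(f(X),\mu)\mid S]$, and $\phi$ is Lipschitz in both arguments. For large $C$, it follows that $\sqrt{D_R(f')}\le\sqrt{D_R(f)}+\sqrt{d/n}$. Running Algorithm 1 at level $(\sqrt\gamma+\sqrt{d/n})^2$ therefore gives Theorem 3.3(a), and part (b) with $\gamma=0$, with failure probability $2\beta$.

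## C Algorithms 1 and 2: Privacy

*Proof of Theorem 3.2.* Condition on $N$, which is independent of the data. The order of the models depends only on features and labels. So does the set of attribute vectors on which a given $f$ passes. Models for which this set is empty can be skipped. For the others, $H(f)$ is the Hamming distance from $s$ to a fixed set, so it has sensitivity one.

Steps 4 and 5 run AboveThreshold on the queries $-H(f)$. With threshold noise $\mathrm{Lap}(2/\epsilon)$ and query noise $\mathrm{Lap}(4/\epsilon)$, this mechanism is $\epsilon$-DP for queries of sensitivity one (Dwork and Roth, 2014, Theorem 3.23). ∎

*Proof of privacy in Theorem 3.5.* We first record that
$$\frac{m^2}{2+m}\le g(m)\le m .$$
The left inequality is equivalent to $m-2+(2+m)e^{-m}\ge0$. This function vanishes at zero and has derivative $1-(1+m)e^{-m}\ge0$. In particular, $w_r\le W$ for $r\le K$.

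In a group with $N_r\ge1$ records, the inner sum of step 3 has norm at most $N_r(N_r-1)G$. A new record adds terms of total norm at most $2N_rG$. The sum divided by the group size therefore changes by at most $3G$. It does not change if the group was empty.

Changing an attribute removes a record from one group and adds it to another. So $(\hat t_j)_{j\le l}$ has $\ell_2$-sensitivity at most $6GW\sqrt l/B$. Gaussian noise with standard deviation $\sqrt{2\ln(2/\delta)}/\epsilon$ times the sensitivity gives $(\epsilon,\delta)$-DP (Dwork and Roth, 2014, Theorem 3.22). Each attribute enters at most one iteration, and later iterations are post-processing. ∎

## D Algorithm 1: Utility

Below, "with high probability" means with failure probability at most $\beta/10$. We use it fewer than ten times. Tail bounds of the form $e^{-Cd}$ survive a union bound over $\mathcal F$, by the choice of $d$. We use the following inequality of Pinelis (1994, Theorem 3.5): independent centered vectors with $\|e_i\|\le2$ satisfy
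$$\mathbb P\Big(\Big\|\sum_{i\le N}e_i\Big\|\ge t\Big)\le2e^{-t^2/(8N)} .$$

### D.1 Preliminary Reductions

We have $\|\phi(q,\nu)\|^2=\kappa(\sum_jq_j^2/\nu_j-1)\le1$. Differentiating each coordinate shows that $\phi$ is $(1/\kappa)$-Lipschitz in $\nu$.

Let $\Delta_r^\circ=\mathbb E[\phi(f(X),\mu)\mid S=r]$. Since $\sum_rp_r\Delta_r^\circ=0$, every $f\in\mathcal F$ satisfies
$$\kappa D_R(f)=\sum_rp_r\|\Delta^\circ_r\|^2\le\sum_rp_r\|\Delta_r^\circ-\Delta_1^\circ\|^2\le\frac{4T_1}n .$$
This handles the branch $T_1$ of both rates. It also proves the theorem when $n\le Cd$. Otherwise $\mathbb P(N>2n)\le e^{-n/3}\le\beta/10$, so we may analyze an untruncated Poisson test sample. Its groups are independent, with $N_r\sim\mathrm{Poisson}(m_r)$.

With high probability, all empirical risks and all $\hat\mu_f$ are within $C\sqrt{d/n}$ of their population values. Condition on first $n$ records with this property. Define
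$$\Delta_r=\mathbb E[\phi(f(X),\hat\mu_f)\mid S=r],\qquad Q(f)=\sum_rm_r\|\Delta_r\|^2 .$$
The triangle inequality gives
$$\Big|\sqrt{Q(f)}-\sqrt{n\kappa D_R(f)}\Big|\le C\sqrt d. \tag{4}$$

With high probability, all Laplace variables have magnitude at most $16b$, since $(|\mathcal F|+1)e^{-4d}\le\beta/10$. Let $f^*$ attain $\mathrm{OPT}_\gamma$. If $f^*$ passes on $s$, the algorithm stops at or before $f^*$. This gives the risk bound, and also $H(\hat f)\le64b$.

Call $s'$ *close* if it differs from $s$ in at most $64b$ entries. It remains to show that $f^*$ passes on $s$, and to bound $Q(f)$ for every $f$ that passes on a close vector.

### D.2 Concentration and Robustness of Collision Statistics

**Lemma D.1.** *Let $M_r=(N_r-1)_+$. There are absolute constants $c,C$ such that, for $|t|\le c$,*
$$\ln\mathbb E\big[e^{t(Z_r-M_r\|\Delta_r\|^2)}\mid N_r\big]\le Ct^2\big(\mathbf 1_{N_r\ge2}+M_r\|\Delta_r\|^2\big), \tag{5}$$
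$$\ln\mathbb E\,e^{t(Z_r-g(m_r)\|\Delta_r\|^2)}\le Ct^2\big(\min\{1,m_r^2\}+g(m_r)\|\Delta_r\|^2\big). \tag{6}$$

*Proof.* Drop the index $r$. For (5), we may assume $N\ge2$. Write $e_i=u_i-\Delta$ and $\Sigma=\sum_ie_i$. Then
$$Z-M\|\Delta\|^2=\frac{2M}N\langle\Delta,\Sigma\rangle+\frac1N\Big(\|\Sigma\|^2-\sum_i\|e_i\|^2\Big).$$
By Hoeffding's lemma, the first term has log-moment generating function at most $2t^2M\|\Delta\|^2$. The second is centered and has magnitude at most $\|\Sigma\|^2/N+4$. By Pinelis's inequality it is sub-exponential with an absolute constant, so its log-moment generating function is at most $Ct^2$ for small $t$. Cauchy–Schwarz gives (5).

Next, we claim that $\ln\mathbb E e^{tM}\le(t+Ct^2)g(m)$ for $|t|\le1$.

- If $m\le1$, use $e^x\le1+x+x^2e^{|x|}$ and $\mathbb E[M^2e^M]\le Cm^2\le3Cg(m)$.
- If $m>1$, write $M=N-\mathbf 1_{N\ge1}$. Apply Cauchy–Schwarz, the Poisson moment generating function, Hoeffding's lemma and $m\le3g(m)$.

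By (5),
$$\mathbb Ee^{tZ}\le\mathbb E\exp\big((t+Ct^2)\|\Delta\|^2M+Ct^2\mathbf 1_{N\ge2}\big).$$
Now (6) follows from Cauchy–Schwarz, the claim, and $\mathbb P(N\ge2)\le\min\{1,m^2\}$. ∎

The next lemma uses the variational formula that underlies the min-max form of ERMI in Lowy et al. (2022).

**Lemma D.2.** *Let $\bar u_r$ be the mean of the $u_i$ in group $r$ under $s$, with $\bar u_r=0$ for an empty group. If $h_r$ records enter or leave the group, then $Z_r$ decreases by at most*
$$h_r\Big(3\|\bar u_r\|+\frac1{\max\{N_r,1\}}\Big).$$

*Proof.* For a group with index set $A$,
$$Z_r=\max_{v}\sum_{i\in A}\big(2\langle v,u_i\rangle-\|v\|^2\big)-\frac1{|A|}\sum_{i\in A}\|u_i\|^2, \tag{7}$$
where both terms are zero if $A$ is empty. Under $s$, the maximum is attained at $v=\bar u_r$. Using the same $v$ for the new index set shows that the first term falls by at most $3h_r\|\bar u_r\|$.

The second term averages numbers in $[0,1]$. If both index sets are nonempty, their uniform distributions are within total variation distance $h_r/N_r$. If one is empty, the bound $h_r/\max\{N_r,1\}$ is immediate. ∎

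Formula (7) also shows that $Z_r\ge-1$ always.

Fix $K\ge2$ and write $\Lambda=\Lambda_K(0)$. Call $K$ *heavy* if $m_K\ge400(b+\ln K)$. Then
$$K\text{ is not heavy}\quad\Longrightarrow\quad b\le C\Lambda. \tag{8}$$
Indeed, if $b\le\ln K$, then $b\le\sqrt{dK}$. Otherwise $m_K\le800b$, and so $\min\{b,b^2/m_K\}\ge b/800$.

**Lemma D.3.** *Fix weights $1\le w_r\le m_r/g(m_r)$ for $r\le K$. Let*
$$Z_w=\sum_{r\le K}w_rZ_r,\qquad z=\sum_{r\le K}w_rg(m_r)\|\Delta_r\|^2 .$$
*With high probability, for all $f\in\mathcal F$ and all close $s'$,*
$$Z_w(s)\le z+C(\sqrt{z\Lambda}+\Lambda),\qquad Z_w(s')\ge z-C(\sqrt{z\Lambda}+\Lambda).$$
*If $K$ is heavy, then on the same event $N_r\ge m_r/2$ for all $r\le K$.*

*Proof.* The weights are at most $\bar w=1+2/m_K$, and $w_r\min\{1,m_r\}\le3$. By (6), independence and a Chernoff bound, with high probability every $f$ satisfies
$$|Z_w(s)-z|\le C\big(\sqrt{dK}+\sqrt{\bar wdz}+\bar wd\big)\le C(\sqrt{z\Lambda}+\Lambda).$$
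The last step uses $\bar wd\le2\Lambda$.

A close vector has $\sum_rh_r\le128b$. Lemma D.2 therefore gives
$$Z_w(s)-Z_w(s')\le128\,b\bar w\,\Xi,\qquad \Xi=\max_{r\le K}\Big(3\|\bar u_r\|+\frac1{\max\{N_r,1\}}\Big)\le4 .$$
If $K$ is not heavy, then $b\bar w=b+2b/m_K\le C\Lambda$ by (8), and we are done.

Suppose $K$ is heavy. By the Poisson lower tail and Pinelis's inequality, we may include in our event that, for all $r\le K$ and all $f$,
$$N_r\ge m_r/2,\qquad \|\bar u_r-\Delta_r\|\le C\sqrt{(d+\ln K)/m_K}.$$
Also $\|\Delta_r\|^2\le z/g(m_r)\le3z/m_K$. Thus $\Xi\le C\sqrt{(z+\Lambda)/m_K}$. Since $\bar w\le3$ and $b^2/m_K\le\Lambda$, we obtain $b\bar w\Xi\le C\sqrt{\Lambda(z+\Lambda)}$. ∎

### D.3 Proof of Theorem 3.3

**Part (a).** Apply Lemma D.3 with $w_r=m_r/g(m_r)$. Then $z\le Q(f)\le z+T_K$.

For $f^*$, (4) gives $\sqrt z\le\sqrt{n\kappa\gamma}+C\sqrt d$. So $f^*$ satisfies (1) when $C_1$ is large enough.

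If $f$ satisfies (1) on a close vector, then
$$z-C(\sqrt{z\Lambda}+\Lambda)\le\big(\sqrt{n\kappa\gamma}+C_1\sqrt\Lambda\big)^2 .$$
Solving this quadratic inequality gives $\sqrt z\le\sqrt{n\kappa\gamma}+C\sqrt\Lambda$. Since $T_K\le\Lambda$, (4) completes the proof.

**Part (b).** Let $K$ minimize $\Lambda_K(\sqrt{d\Phi})$, and continue to write $\Lambda=\Lambda_K(0)$. This choice is used only in the analysis.

*The benchmark passes.* By (4), $Q(f^*)\le Cd$. The variable $\sum_rN_r\|\Delta_r\|^2$ for $f^*$ is compound Poisson, with jumps at most one and mean $Q(f^*)$. It is therefore at most $Cd$ with high probability. Condition on the counts and sum (5) over the groups with $N_r\in I$. A Chernoff bound gives (2) for all three sets $I$ with high probability, when $C_1$ is large enough.

Now let $f$ pass on a close vector $s'$, with counts $N'_r$.

*Common groups.* With high probability, at most $2T_K+Cd\le C\Lambda$ records belong to groups $r>K$ under $s$. We choose one of the tests in (2), and let $h$ be the number of groups $r>K$ that it includes under $s'$.

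- If $K$ is not heavy, take $I=[2,\infty)$. Then $h\le C\Lambda+64b\le C\Lambda$ by (8).
- If $K$ is heavy, take $I=[128b,\infty)$. Every $r\le K$ has $N_r'\ge200b-64b$ and is included. Every included group was nonempty under $s$, so again $h\le C\Lambda$.

In both cases, the test includes every $r\le K$ with $Z_r(s')\ne0$. Using $Z_r\ge-1$ for the other groups, we get
$$\sum_{r\le K}Z_r(s')\le C_1\big(d+\sqrt{d(K+h)}\big)+h\le C\Lambda .$$
Lemma D.3 with $w_r=1$ now yields $\sum_{r\le K}g(m_r)\|\Delta_r\|^2\le C\Lambda$. As $g(m)\ge m/3$ for $m\ge1$,
$$\sum_{r\le K:\ m_r\ge1}m_r\|\Delta_r\|^2\le C\Lambda. \tag{9}$$

*Rare groups.* The independent variables $Z_r\mathbf 1_{N_r=2}$ lie in $[-1,1]$. Their means are $\frac12m_r^2e^{-m_r}\|\Delta_r\|^2$, and their variances sum to at most $\Phi/2$. By Bernstein's inequality, with high probability their sum is within $C(\sqrt{d\Phi}+d)$ of its mean for every model, and at most $C(\Phi+d)$ groups have $N_r=2$.

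Passing to $s'$ changes both the sum and this count by $O(b)$. The test with $I=\{2\}$ thus implies
$$\sum_rm_r^2e^{-m_r}\|\Delta_r\|^2\le C(\sqrt{d\Phi}+b).$$
For $m_K\le m_r<1$, we have $m_r\le(e/m_K)\,m_r^2e^{-m_r}$. Hence
$$\sum_{r\le K:\ m_r<1}m_r\|\Delta_r\|^2\le C\,\frac{\sqrt{d\Phi}+b}{m_K}. \tag{10}$$
Groups $r>K$ contribute at most $T_K$ to $Q(f)$. Adding (9) and (10) gives $Q(f)\le C\Lambda_K(\sqrt{d\Phi})$, and (4) completes the proof. ∎

## E Lower Bounds

### E.1 From Fair Learning to Testing

Let $Y\in\{\pm1\}$ and $X=(J,Y)$, with $J\in[d]$. For $A\subseteq[d]$, the model $f_A$ predicts $Y$ if $J\in A$ and tosses a fair coin otherwise. Let $\mathcal F_d$ consist of these models.

For $\omega\in\{0,1\}^d$ and a vector $\tau$ with $|\tau_r|\le p_r$, define
$$P_{\omega,\tau}(J=j,\,Y=y,\,S=r)=\frac{p_r+\omega_jy\tau_r}{2d}.$$
Under this distribution $S\sim p$. Put
$$\bar\tau=\sum_r\tau_r,\qquad \chi(\tau)=\sum_r\frac{\tau_r^2}{p_r}-\bar\tau^2 .$$
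If $|\bar\tau|\le0.02$, then $\mathcal F_d$ satisfies the assumption of Section 2 with $\kappa=1/4$.

We draw $\omega$ uniformly, draw $\tau$ independently from a prior, and generate $\mathrm{Poisson}(n)$ records. The learner runs on the first $\lfloor n/2\rfloor$ of them. If there are too few, we output a fixed model. For $n\ge n_0$, this happens with probability at most $0.005$. For part (b), we also rename the groups by a uniformly random permutation.

For a fixed $j$ and fixed values of the other coordinates of $\omega$, let $\mathbb P_0$ and $\mathbb P_1$ denote the experiment with $\omega_j=0$ and $\omega_j=1$.

**Lemma E.1.** *Suppose that $|\bar\tau|\le0.02$ and $\chi(\tau)\ge\chi_0>0$ with prior probability at least $0.995$. Suppose also that the output distributions under $\mathbb P_0$ and $\mathbb P_1$ are always within total variation distance $0.06$. Then $\eta\ge\chi_0/100$.*

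*Proof.* For any model, write the mean of its $\pm1$ prediction at $(j,y)$ as $o_j+\psi_jy$, where $|o_j|,|\psi_j|\le1$. Its mean prediction in group $r$ is $\frac1d\sum_j(o_j+\psi_j\omega_j\tau_r/p_r)$. For binary labels, ERMI is at least the variance of this quantity over $r\sim p$. Therefore
$$D_R\ge\chi(\tau)\Big(\frac1d\sum_j\omega_j\psi_j\Big)^2,\qquad 1-2\mathcal L=\frac1d\sum_j(\psi_j+o_j\omega_j\bar\tau).$$
For $A=\{j:\omega_j=0\}$, the model $f_A$ is exactly fair and has $1-2\mathcal L=|A|/d$.

Let $V=\frac1d\sum_j(1-2\omega_j)\psi_j$ for the output model. Except with probability $0.05+0.005+0.005$, the learner's guarantee implies
$$V\ge\frac{|A|}d-0.1-0.02-2\sqrt{\eta/\chi_0}.$$
In all cases $V\ge|A|/d-2$. Since $\mathbb E|A|=d/2$, we get $\mathbb EV\ge0.26-2\sqrt{\eta/\chi_0}$.

On the other hand,
$$\mathbb E[(1-2\omega_j)\psi_j]=\tfrac12\big(\mathbb E[\psi_j\mid\omega_j=0]-\mathbb E[\psi_j\mid\omega_j=1]\big)\le0.06 .$$
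Hence $\sqrt{\eta/\chi_0}\ge0.1$. ∎

Both constructions below have the same structure. Each record has an associated sign. All the data except the signs of records with $J_i=j$ have the same distribution under $\mathbb P_0$ and $\mathbb P_1$. Given those data, the remaining signs are independent and uniform under $\mathbb P_0$.

Reveal these signs one at a time, and let $\pi_i$ be the conditional mean of the next sign under $\mathbb P_1$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mathbb E_1\sum_{i:J_i=j}\pi_i^2. \tag{11}$$
Coupling each sign optimally in turn gives a coupling in which
$$\mathbb E[\text{number of differing signs}]\le\tfrac12\,\mathbb E_1\sum_{i:J_i=j}|\pi_i|. \tag{12}$$
By Jensen's inequality, both bounds remain valid if each $\pi_i$ is conditioned on additional information.

### E.2 Disparities Hidden by Sampling and Privacy

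**Lemma E.2.** *Let $\xi_r\in[0,1]$ and $x_r=m_r\xi_r^2$ for $r\ge2$. Suppose that*
$$\text{(i)}\ \ \sum_{r\ge2}\min\{x_r,x_r^2\}\le d\qquad\text{or}\qquad\text{(ii)}\ \ \sum_{r\ge2}m_r\xi_r\min\{1,m_r\}\le b .$$
*Then any learner as in Theorem 3.4(a) has $\sum_rx_r\le Cn\eta$. Case (i) does not use privacy.*

*Proof.* Keep only the even or only the odd indices $r$, whichever carry at least half of $\sum_rx_r$. Divide every $\xi_r$ by $100$, and redefine $x_r$ accordingly. This loses a constant factor in the conclusion.

For each kept $r$, draw an independent uniform sign $\sigma_r$ and set
$$\tau_r=-\tau_{r-1}=\sigma_r\xi_rp_r .$$
Set all other entries to zero. Then $\bar\tau=0$ and $\chi(\tau)\ge\sum_rx_r/n$.

A record can be generated as follows. Draw $(J,Y)$ uniformly. Independently, assign the record to *cell* $r$ with probability $2p_r$, for each kept $r$. In that cell, draw a sign $U$ with mean $\sigma_r\xi_r\omega_J$, and let $S=r$ if $UY=1$ and $S=r-1$ otherwise. A record assigned to no cell draws its attribute from the remaining mass of $p$. We apply (11) and (12) to the signs $U$. Changing such a sign changes only an attribute.

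Consider a record in cell $r$ with $J_i=j$, and condition on all other records and their cells. Then $\pi_i=\xi_r\hat\sigma_r$, where $\hat\sigma_r$ is the posterior mean of $\sigma_r$. The number $N'$ of other records in the cell is $\mathrm{Poisson}(2m_r)$.

If $N'=0$, then $\hat\sigma_r=0$. So $\mathbb E|\hat\sigma_r|\le\min\{1,2m_r\}$.

The other signs in the cell are conditionally independent given $\sigma_r$, and each has mutual information at most $\xi_r^2$ with it. Pinsker's inequality and subadditivity of mutual information give $\mathbb E[\hat\sigma_r^2\mid N']\le2N'\xi_r^2$. So $\mathbb E\hat\sigma_r^2\le\min\{1,4x_r\}$.

The cell contains $2m_r/d$ records with $J_i=j$ in expectation. In case (i), (11) gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac8d\sum_r\min\{x_r,x_r^2\}\le8\cdot10^{-4},$$
so the total variation distance is at most $0.02$.

In case (ii), (12) gives a coupling with identical features and labels. The expected number of differing attributes is at most
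$$\frac2d\sum_rm_r\xi_r\min\{1,m_r\}\le\frac{0.02}\epsilon .$$
One changed attribute moves the output distribution by at most $1-e^{-\epsilon}+\delta\le2\epsilon$ in total variation. The output distributions are therefore within $0.04$.

In either case, Lemma E.1 applies. ∎

When $\epsilon=1$, condition (ii) implies condition (i). This will give the claim about non-private learners.

### E.3 Disparities Hidden by Unknown Group Names

**Lemma E.3.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Suppose that $m_K\le1$, that $\Phi\ge4d\ge4\ln^2n$, and that*
$$\sum_{r<K}m_r^2e^{-m_r}\ge\Phi/2 .$$
*Let $R\subseteq\{K,\dots,k\}$ satisfy $\alpha:=\sum_{r\in R}m_r^2\le c_0\sqrt{d\Phi}$. Then any learner as in Theorem 3.4(b), private or not, has $\sum_{r\in R}m_r\le200n\eta$.*

*Proof.* We may assume that $R$ is nonempty. Set $\tau_r=\sigma_rp_r$ for $r\in R$, with independent uniform signs, and $\tau_r=0$ otherwise. Then $\mathbb E\bar\tau^2\le p(R)/n$. For $n\ge n_0$, Markov's inequality gives $|\bar\tau|\le0.02$ and $\chi(\tau)\ge p(R)/2$ with probability at least $0.995$.

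Since the names are uniformly permuted, the attributes reveal only the partition of the records into *clusters* with a common attribute. We apply (11) to the signs $Y_i$. To define $\pi_i$, condition on the partition, all values of $J$, all other labels, and the true group of every other cluster.

Let the cluster of record $i$ have size $h$. If $h=1$, symmetry of the signs $\sigma_r$ gives $\pi_i=0$. If $h\ge2$, then $|\pi_i|\le\varrho_i$, where $\varrho_i$ is the posterior probability that the cluster comes from a group in $R$.

The cluster must come from a group not occupied by another cluster. Each such group $r$ has posterior weight proportional to $m_r^h$ times the likelihood of the other $h-1$ labels. This likelihood is at most one for $r\in R$, and equals $2^{-(h-1)}$ for $r<K$. Moreover, $m_r\le m_K$ on $R$, and $m_r\ge m_K$ for $r<K$. Cancelling $m_K^{h-2}$ gives
$$\varrho_i\le2^h\min\{1,\alpha/E_i\},$$
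where $E_i$ is the sum of $m_r^2$ over groups $r<K$ not occupied by other clusters.

If the true group of record $i$ lies in $R$, then $E_i$ equals
$$E=\sum_{r<K}m_r^2\,\mathbf 1_{N_r=0},$$
which is independent of the records in $R$. Inside the expectation in (11), the tower property lets us replace $\varrho_i^2$ by $\varrho_i\mathbf 1\{\text{the group of }i\text{ lies in }R\}$. Thus
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac1d\sum_{r\in R}\mathbb E\big[N_r2^{N_r}\mathbf 1_{N_r\ge2}\big]\;\mathbb E\min\Big\{1,\frac\alpha E\Big\}\le\frac{C\alpha}d\,\mathbb E\min\Big\{1,\frac\alpha E\Big\},$$
where the last step uses $m_r\le1$ on $R$.

Let $E'\le E$ be the part of the sum with $m_r\le2\ln n$. The omitted groups contribute at most $n\cdot(2\ln n)/n^2\le1$ to $\Phi$. So $\mathbb EE'\ge\Phi/4$. Also $\mathrm{Var}(E')\le4\ln^2n\cdot\mathbb EE'$. Chebyshev's inequality gives
$$\mathbb E\min\Big\{1,\frac\alpha E\Big\}\le\frac{8\alpha+64\ln^2n}\Phi\le72\sqrt{\frac d\Phi}.$$
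Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cc_0$. For small $c_0$, Pinsker's inequality and Lemma E.1 give $\eta\ge p(R)/200$. ∎

### E.4 Proof of Theorem 3.4

Let $\Gamma=Cn\eta$, with $C$ at least as large as the constants in Lemmas E.2 and E.3. If $T_1\le2\Gamma$, both claims hold. Otherwise, let $K\ge2$ be the least index with $T_K\le2\Gamma$. Then
$$T_{K-1}>2\Gamma. \tag{13}$$
Write $M=m_K$. We bound each remaining term of $\Lambda_K$ by a multiple of $\Gamma$.

**The term $d$.** Choose $x_r\in[0,m_r]$, $r\ge2$, with sum $\min\{d,T_1\}$. Condition (i) holds, so this sum is at most $\Gamma$. Since $T_1>2\Gamma$, we get $1\le d\le\Gamma$.

**The term $\sqrt{dK}$.** Suppose $M\ge\sqrt{d/K}$. Take $x_r=\sqrt{d/K}$ for $2\le r\le K$, and zero otherwise. Condition (i) holds and gives $\sqrt{dK}\le2\Gamma$.

Suppose instead that $M<\sqrt{d/K}$. Choose $x_r\in[0,m_r]$, supported on $r\ge K$, with sum $\min\{\sqrt{dK},T_{K-1}\}$. Then $\sum_rx_r^2\le M\sqrt{dK}\le d$. Condition (i) and (13) give $\sqrt{dK}\le\Gamma$.

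**The privacy terms.** If $M\ge b$, take $\xi_K=b/M$ and all other $\xi_r=0$. Condition (ii) gives $b/M\le b^2/M\le\Gamma$.

For the other case, we use a greedy construction. For $u\ge M$, let $R(u)=\{K,\dots,K'\}$ be the longest such interval with $\sum_{r\in R(u)}m_r\le u$. Since the $m_r$ are non-increasing, this sum is at least $\min\{T_{K-1},u/2\}$. By (13),
$$\sum_{r\in R(u)}m_r\le\Gamma\quad\Longrightarrow\quad u\le2\Gamma. \tag{14}$$
If $M<b$, take $u=b/\min\{1,M\}$ and let $\xi$ be the indicator of $R(u)$. Condition (ii) holds, so (14) gives $\max\{b,b/M\}\le2\Gamma$.

We have shown that $\Lambda_K(0)\le C\Gamma$, which proves part (a).

**The term $\sqrt{d\Phi}/M$.** We treat four cases in order.

1. Suppose $M\ge1$. Since $m^2e^{-m}\le\min\{1,m\}$, we have $\Phi\le K+T_K$. Hence $\sqrt{d\Phi}/M\le\sqrt{dK}+\sqrt{dT_K}\le4\Gamma$.

2. Suppose $\Phi\le d/c_0^2$. Then $\sqrt{d\Phi}/M\le b/(c_0M)\le C\Gamma$.

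3. Suppose neither case applies and $\sum_{r\ge K}m_r^2e^{-m_r}\ge\Phi/2$. Then
$$\sqrt{d\Phi}\le\Phi\le2MT_{K-1}\le2M(1+2\Gamma)\le6M\Gamma .$$

4. In the remaining case, take $u=c_0\sqrt{d\Phi}/M$. Then $u\ge1\ge M$, and $\sum_{r\in R(u)}m_r^2\le Mu=c_0\sqrt{d\Phi}$. Lemma E.3 applies to $R(u)$, and (14) gives $\sqrt{d\Phi}/M\le2\Gamma/c_0$.

Thus $\Lambda_K(\sqrt{d\Phi})\le C\Gamma$, which proves part (b). ∎

## F Algorithm 2: Utility

In this appendix, constants may depend on the quantities listed in Theorem 3.5. Note that $l\le1/\kappa$. Condition on the current iterate and put $\pi=\sum_{r>K}p_r$.

**Lemma F.1.** *For every $j$, we have $\mathbb E\|\tilde t_j-t_j\|^2\le C(\sigma+\pi^2)$.*

*Proof.* If $\sigma>1$, then $\tilde t_j=0$, and the claim follows from $\|t_j\|\le G$. Assume $\sigma\le1$, and let $h=\lfloor1/\sigma\rfloor\ge1/(2\sigma)$. We have
$$\|\tilde t_j-t_j\|\le\|\hat t_j-t_j\|+\|\Pi_j\zeta_j\|+\|\Pi_jt_j-t_j\| .$$

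*First term.* Suppose first that the Poisson batch is not truncated. Then
$$\mathbb E\hat t_j=\sum_{r\le K}p_r\,\mu_r(j)\,\mathbb E[v_j(X)\mid S=r],$$
which is within $G\pi$ of $t_j$.

The Poisson Poincaré inequality bounds the variance of a square-integrable functional by the expected squared change caused by adding one point, integrated against the intensity (Last and Penrose, 2017, Theorem 18.7). We apply it to each coordinate and sum. By Appendix C, adding a record to group $r$ changes $\hat t_j$ by at most $3Gw_r\mathbf 1_{N_r\ge1}/B$. Therefore
$$\mathbb E\|\hat t_j-\mathbb E\hat t_j\|^2\le\frac{9G^2}{B^2}\sum_{r\le K}w_r^2\,Bp_r\min\{1,Bp_r\}\le\frac{27G^2W}B\le C\sigma .$$
Truncating the batch changes $\hat t_j$ by at most $3GW(N-2B)_+/B$. Since $\mathbb E(N-2B)_+^2\le C$, this adds at most $C\sigma^2$ to the mean squared error.

*Second term.* The projection has rank at most $h$ and is independent of $\zeta_j$. So $\mathbb E\|\Pi_j\zeta_j\|^2\le h\sigma^2\le\sigma$.

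*Third term.* The vector $\frac1h\sum_{i\le h}\mu_{s_i}(j)\,v_j(x_i)$ lies in the range of $\Pi_j$. It averages $h$ independent vectors with mean $t_j$ and norm at most $G$. Hence $\mathbb E\|\Pi_jt_j-t_j\|^2\le G^2/h\le2G^2\sigma$. This vector is used only in the analysis. ∎

*Proof of convergence in Theorem 3.5.* The estimates in step 1 have mean squared error $O(1/B)=O(\sigma)$. Formula (3) is affine in the $t_j$, which have norm at most $G$. Its coefficients are bounded and Lipschitz in $(\mu(j),\nabla\mu(j))$ over the range of the true and estimated values. By Lemma F.1, the gradient estimate $\widehat\nabla$ satisfies
$$\mathbb E\|\widehat\nabla-\nabla F\|^2\le C(\sigma+\pi^2).$$

The functions $\mu_r(j)$ and $1/\mu(j)$ are bounded, Lipschitz and smooth in $\theta$. Since
$$D_R(f_\theta)=\sum_rp_r\sum_j\frac{\mu_r(j)^2}{\mu(j)}-1$$
is an average over $r$, the objective $F$ is $L$-smooth for some $L$ independent of $p$, $k$ and $d_\theta$. With step size $1/L$,
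$$F(\theta_{t+1})\le F(\theta_t)-\frac1{2L}\|\nabla F(\theta_t)\|^2+\frac1{2L}\|\widehat\nabla-\nabla F(\theta_t)\|^2 .$$
Take expectations, sum over the $\lfloor n/B\rfloor$ iterations, and use $F\ge0$. This gives
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\Big(\frac Bn+\sigma+\pi^2\Big).$$
Substituting the value of $\sigma$ proves the theorem. ∎

## G Societal Impacts

Our results show that rare groups need not be merged or dropped before a fairness guarantee can be given. The guarantee is an average over people, however. It limits the share of the population that is treated disparately, and it does not certify the treatment of any particular very small group. It also assumes that the sample comes from the population on which the model will be used. It says nothing about groups that are missing because data collection excluded them.

Our algorithms protect only the sensitive attributes, and they treat any census as public. Applications that must also protect features or labels need stronger mechanisms. The lower bounds apply to those mechanisms as well.
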